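\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\Id}{\mathrm{Id}}
\title[The Cost of Preserving Global Smoothness]{The Cost of Preserving Global Smoothness for Logistic Neural Networks with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The basic logistic neural network operator of convolution type preserves global smoothness and has order of approximation $n^{-2}$. We ask whether a network chosen freely for each function can preserve global smoothness and reach the Jackson order $n^{-r}$ on the H\"older ball of smoothness $r>2$. For logistic networks with one hidden layer and weights at most $n$, we show that it cannot. If the uniform norm of no first difference may increase, the worst-case error on the real line is $n^{-2}$ up to a logarithmic factor, for every $r\geq2$. Hence the basic operator is almost optimal among all linear and nonlinear choices. If only the modulus of continuity may not increase, the best exponent lies between $r-1+\frac1{r-1}$ and $r-1+\frac3{r+1}$ on $[0,1]$, and between $\frac{r(r-1)}{2r-3}$ and $\frac{3r^2}{4r-2}$ on the line.
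\end{abstract}

\maketitle

\section{Introduction and Motivation}

An artificial neural network is expected to be both accurate and stable. Its output should be close to the target function, and it should not react to a change of the input more strongly than the target does. Accuracy alone is well understood. Sigmoidal networks approximate every continuous function on a compact set \cite{Cybenko}, and logistic networks converge faster when the target is smoother \cite{Mhaskar}. Stability has a classical formulation in approximation theory, called global smoothness preservation: the modulus of continuity of the approximant must not exceed that of the function \cite{ACG}, \cite{AG}.

Neural network operators give explicit approximants for which both properties can be studied \cite{Acu}, \cite{Anastassiou}, \cite{CE}, \cite{CS}. Arif and Yurdakadim \cite{AY} introduced three operators of convolution type generated by a symmetrized, deformed logistic function. They proved that these operators preserve global smoothness, and they examined the effect of higher differentiability and of iteration on the error. However, the order of their basic operator stops at $n^{-2}$, and the usual linear combinations which raise the order destroy the preservation property. This leaves a basic question: is the slow convergence a defect of these operators, or is it forced by the preservation of smoothness itself?

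Earlier results point in both directions. Korovkin's barrier $n^{-2}$ concerns positive \emph{linear} operators \cite{Korovkin}, and nonlinear approximation often overcomes it. For instance, DeVore proved that monotone $C^r$ functions can be approximated by monotone polynomials with the full order $n^{-r}$ \cite{DeVore}, \cite{KLPS}. On the other hand, Konovalov found the order $n^{-2}$ for approximation from linear spaces when the bound on the \emph{highest derivative} must be kept \cite{Konovalov}. For ReLU networks, Hong and Kratsios obtained first order estimates with exact preservation of a concave modulus of continuity \cite{HK}. On an interval, one can also get the order $n^{-(r-1)}$ by approximating $f'$ and shrinking the result slightly. We know of no earlier result which improves this order, or which shows that any loss is necessary.

In this paper we answer the question for logistic networks with one hidden layer and weights at most $n$. The network may depend on the function in an arbitrary way, and errors are measured in the worst case over a H\"older ball of smoothness $r$. Convolution operators do not increase the uniform norm of any first difference. Theorem \ref{t1} shows that on the line this property alone forces the order $n^{-2}$, up to a logarithmic factor, however large $r$ is. Theorem \ref{t2} shows that even the weaker inequality between moduli of continuity rules out the Jackson order for every $r>2$. Theorems \ref{t3} and \ref{t4} give networks which satisfy this weaker inequality and converge quickly. Together, these results show that as $r\to\infty$ the preservation of the modulus costs exactly one derivative on $[0,1]$, and between a quarter and a half of all derivatives on the line. For this weaker property we do not determine the exact exponent for fixed $r$.

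\section{Preliminaries}

Fix $q,\beta>0$ and $B>1$. Following \cite{AY}, let
\[
\nu_{q,\beta}(x)=\frac1{1+qB^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}2,
\]
and put $\nu=\nu_{q,\beta}$ and $\Psi=\frac12(G_{q,\beta}+G_{1/q,\beta})$. We use the following properties:
\begin{itemize}
\item $\nu'>0$, and $\nu_{1/q,\beta}$ is a translate of $\nu$;
\item $\Psi$ is an even probability density and a linear combination of four translates of $\nu$;
\item in a strip around $\R$ both functions are holomorphic, $\nu$ is bounded and $\Psi$ decays exponentially.
\end{itemize}
For $f$ in the space $C_B(\R)$ of bounded continuous functions, the basic operator is
\[
\A_nf(x)=\int_{-\infty}^\infty f\Big(\frac vn\Big)\Psi(nx-v)\,dv
=\int_{-\infty}^\infty f\Big(x-\frac tn\Big)\Psi(t)\,dt .
\]

Let $I$ be $\R$ or $[0,1]$. We write $\|\cdot\|_I$ for the uniform norm and $\omega_I$ for the modulus of continuity on $I$, and we omit the index when $I=\R$. Also $\Delta_\theta f(x)=f(x+\theta)-f(x)$. For $r>0$ put $\bar r=\lceil r\rceil-1$ and
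\[
|f|_r=\sup_{x\ne y}\frac{|f^{(\bar r)}(x)-f^{(\bar r)}(y)|}{|x-y|^{r-\bar r}},\qquad
\|f\|_{(r)}=|f|_r+\sum_{j=0}^{\bar r}\|f^{(j)}\| .
\]
The H\"older ball $W^r$ consists of the functions on $\R$ with $\|f\|_{(r)}\le1$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $q,\beta,B,r$ and other fixed parameters, but not on $n$ or $f$.

We consider networks of convolution type on the line and finite networks on the interval:
\begin{align*}
\mathcal N_n(\R)&=\{\A_n\phi:\ \phi\in C_B(\R),\ \|\phi\|\le n\},\\
\mathcal N_n([0,1])&=\Big\{c_0+\sum_{i=1}^nc_i\nu(w_ix+b_i):\ |c_i|,|w_i|,|b_i|\le n\Big\}.
\end{align*}
For $\|f\|\le n$, the first class contains the images of $f$ under all three operators of \cite{AY} and their powers. By Cauchy's estimates there is $C_0\ge1$ such that every $h$ in either class satisfies
\begin{equation}\label{bern}
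\|h^{(k)}\|\le n^2(C_0kn)^k,\qquad k\ge1 .
\end{equation}
The two forms of global smoothness preservation lead to the errors
\begin{align*}
D_n(f)&=\inf\{\|h-f\|:\ h\in\mathcal N_n(\R),\ \|\Delta_\theta h\|\le\|\Delta_\theta f\|\text{ for all }\theta\},\\
E_n(f;I)&=\inf\{\|h-f\|_I:\ h\in\mathcal N_n(I),\ \omega_I(h,\theta)\le\omega_I(f,\theta)\text{ for all }\theta>0\}.
\end{align*}
Since $\A_nf$ is an average of translates of $f$, it satisfies both conditions on $\R$. As $\Psi$ is even, Taylor's formula gives
\begin{equation}\label{basic}
E_n(f;\R)\le D_n(f)\le\|\A_nf-f\|\le Cn^{-\min(r,2)},\qquad f\in W^r.
\end{equation}

\section{Main Results}

We first show that the estimate of $D_n$ in \eqref{basic} is essentially optimal. The difficulty is that we are given one approximant of one function, and there is no operator to which Korovkin's argument could be applied. The following proposition packs a whole family of functions into a single function, so that one approximant yields an almost nonexpansive map on the family. Its proof is a local version of the classical fact that metric trees are nonexpansive retracts of every metric space containing them; see \cite{Dress}.

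\begin{proposition}\label{p1}
Let $\Gamma$ be a finite connected graph. To each vertex $x$ let there be attached $F_x\in C^\infty(\R)$, supported in $[-2,2]$, and suppose that $\|F_x-F_{x'}\|\le H$ for adjacent $x,x'$. Let $\delta>0$ and let $N\ge5$ be an integer. Then there are $f\in C^\infty(\R)$ with a period in $N\mathbb N$, a finite set $\Theta\subset N\Z$ and finite nonempty sets $Y_x\subset N\Z$ such that:
\begin{itemize}
\item[(i)] $\|f\|_{(r)}\le C_r\max_x\|F_x\|_{(r)}$ for all $r$, and $\|\Delta_\theta f\|\le H+\delta$ for $\theta\in\Theta$;
\item[(ii)] $f(y+u)=F_x(u)$ for $y\in Y_x$ and $|u|\le2$;
\item[(iii)] for adjacent $x,x'$ there is a bijection $Y_x\to Y_{x'}$ which moves each point by an element of $\Theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J$ be a large integer. Free groups are residually finite, so $\Gamma$ has a finite connected covering graph $M$ with no cycle of length at most $100J^2$. Regard $M$ as a metric space $(M,d_M)$ whose edges are segments of length one. Then each ball of radius $10J^2$ is an isometrically embedded tree. Lift the functions $F_x$ to the vertices of $M$ and interpolate linearly along edges. This gives an $H$-Lipschitz map $t\mapsto F_t$ on $M$.

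Let $M$ have $b-1$ vertices, and identify them with the integers $Nb^i$, $1\le i<b$. Let $\Theta$ be the set of differences of adjacent vertices, and let $Y_x$ be the fibre over $x$. Then (iii) holds.

For $y,y'\in N\Z$, let $d(y,y')\le\infty$ be the least number of elements of $\Theta$ with sum $y-y'$. We claim that $d=d_M$ on the vertices. Clearly $d\le d_M$. Suppose that $x-x'$ is a sum of $l<d_M(x,x')$ elements of $\Theta$. This is a linear relation among the powers of $b$ with integer coefficients of modulus less than $b$, so it also holds when the vertices are regarded as formal symbols. Applying the linear extension of $d_M(\cdot,x')$ gives $d_M(x,x')\le l$, a contradiction.

Let $\kappa(y)$ be the $d$-distance from $y$ to the set of vertices, and let $Y$ be the finite set $\{\kappa\le J\}$. For $y\in Y$ define
\[
\phi_y(t)=\max_x\Big[d_M(t,x)-\Big(1+\frac1J\Big)d(y,x)\Big],\qquad t\in M,
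\]
where $x$ runs over the vertices of $M$. Let $\pi(y)$ be a point where $\phi_y$ is minimal. If $y$ is a vertex, then $\phi_y(y)=0$ and $\phi_y(t)\ge d_M(t,y)$, so $\pi(y)=y$.

In general, choose a vertex $x_0$ with $d(y,x_0)\le J$. The term with $x=x_0$ is at least $d_M(t,x_0)-J-1$, while the term with any $x$ is at most
\[
d_M(t,x_0)+J+1-d_M(x_0,x)/J .
\]
Hence $d_M(\pi(y),x_0)\le2J+2$, and all maximizing vertices lie in the tree $\mathcal T_y=\{t:d_M(t,x_0)\le10J^2\}$.

Let $t\in\mathcal T_y$, $t\neq\pi(y)$. Some vertex $x$ attaining the maximum in $\phi_y(\pi(y))$ satisfies $d_M(t,x)=d_M(t,\pi(y))+d_M(\pi(y),x)$, since otherwise a small move from $\pi(y)$ towards $t$ would decrease $\phi_y$. Therefore
\begin{equation}\label{tree}
\phi_y(t)\ge\phi_y(\pi(y))+d_M(t,\pi(y)),\qquad t\in\mathcal T_y .
\end{equation}
Let $y,y'\in Y$ with $d(y,y')=1$. Then $|\phi_y-\phi_{y'}|\le1+1/J$. Also $d_M(\pi(y'),x_0)\le4J+3$, so $\pi(y')\in\mathcal T_y$, and likewise $\pi(y)\in\mathcal T_{y'}$. Adding the two corresponding cases of \eqref{tree}, we get $d_M(\pi(y),\pi(y'))\le1+1/J$.

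Now put
\[
f_0(x)=\sum_{y\in Y}\Big(1-\frac{\kappa(y)}J\Big)F_{\pi(y)}(x-y).
\]
The supports of the terms are separated, and the terms with $\kappa(y)=J$ vanish. Hence for $\theta\in\Theta$ and large $J$,
\[
\|\Delta_\theta f_0\|\le H\Big(1+\frac1J\Big)+\frac1J\max_x\|F_x\|\le H+\delta .
\]
Thus $f_0$ satisfies (i) and (ii), and so does its periodization $f$ with a sufficiently large period in $N\mathbb N$.
\end{proof}

Next we average the nonlinear map, an idea which goes back to Lindenstrauss \cite{Lindenstrauss}, and use Korovkin's test parabolas.

\begin{proposition}\label{p2}
There is an absolute constant $c_*>0$ with the following property. Let $m\ge1$ and $N\ge5$ be integers, and let $0<\gamma\le m^{-2}/100$. Then there are a finite set $\Theta\subset N\Z$ and a function $f$, with a period in $N\mathbb N$ and with $\|f\|_{(r)}\le C_r(1+\gamma m^r)$ for all $r$, such that the following holds. If $h\in C_B(\R)$ satisfies
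\[
\|h-f\|\le c_*m^{-2},\qquad\|\Delta_\theta h\|\le\|\Delta_\theta f\|+\gamma/8\quad(\theta\in\Theta),
\]
then some difference $g$ of two finite averages of $N\Z$-translates of $h$ satisfies
\[
(-1)^jg(j/m)\ge\gamma/2,\qquad 0\le j\le m .
\]
\end{proposition}

\begin{proof}
Fix a smooth $\chi$, supported in $[-2,2]$, with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Let $\mathcal P$ be the set of polynomials of degree at most two with coefficients in $5\gamma\Z\cap[-1,1]$. Put
\[
R(u)=\gamma\cos\pi mu,\qquad H=45\gamma m^2-\gamma,\qquad F_{p,\tau}=\chi\,(p+\tau R).
\]
Let $\Gamma$ have the vertices $(p,\tau)\in\mathcal P\times\{0,1\}$, two of them being adjacent when their functions are at distance at most $H$. The graph is connected, since $H\ge20\gamma$. Take $f,\Theta,Y_x$ from Proposition \ref{p1} with $\delta=\gamma/8$.

Let $h_x$ be the average of $h(y+\cdot)$ over $y\in Y_x$, and let $e_x=h_x-F_x$. By (ii) and (iii),
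\[
\|e_x\|_{[0,1]}\le c_*m^{-2},\qquad\|h_x-h_{x'}\|\le H+\gamma/4\quad\text{for adjacent }x,x'.
\]
For $0\le j\le m$, write $s=mu-j$ and $p_j(u)=5\gamma(9m^2-s^2)$. On $[-2,2]$ we have $p_j\ge0$ and
\[
-\gamma\le p_j-(-1)^jR=H-\gamma\big[5s^2-(1-\cos\pi s)\big]\le H,
\]
with equality on the right at $u=j/m$.

Let $j$ be even and let $p,\,p+p_j\in\mathcal P$. Then $(p,1)$ and $(p+p_j,0)$ are adjacent, and $F_{p+p_j,0}-F_{p,1}$ equals $H$ at $j/m$. So
\[
e_{p+p_j,0}(j/m)-e_{p,1}(j/m)\le\gamma/4 .
\]
The coefficients of $p_j$ lie in $5\gamma\Z$ and have modulus at most $45\gamma m^2$. Hence translation by $p_j$ moves a proportion at most $C\gamma m^2$ of $\mathcal P$ out of $\mathcal P$. Denoting averages over $p\in\mathcal P$ by a bar, we obtain
\[
(\bar e_0-\bar e_1)(j/m)\le\gamma/4+Cc_*\gamma\le\gamma/2
\]
if $c_*$ is small. For odd $j$ the same inequality holds with $0$ and $1$ exchanged. The function $g=\bar h_1-\bar h_0$ equals $R+\bar e_1-\bar e_0$ on $[0,1]$, so it has the required property.
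\end{proof}

We can now prove a saturation theorem in which no linearity is assumed.

\begin{theorem}\label{t1}
Let $r\ge2$.
\begin{itemize}
\item[(i)] For all large $n$,
\[
\frac{c}{(n\ln n)^2}\le\sup_{f\in W^r}D_n(f)\le\frac C{n^2}.
\]
\item[(ii)] If $\mathcal N_n(\R)$ is replaced by the entire functions of exponential type at most $n$ which are bounded on $\R$, then this supremum has exact order $n^{-2}$.
\item[(iii)] There is one function $f\in C^\infty(\R)$, bounded together with each of its derivatives, such that $D_n(f)\ge n^{-2}(\ln n)^{-6}$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
For smooth $h$, the function $g$ of Proposition \ref{p2} satisfies
\begin{equation}\label{alt}
2^{k-1}\gamma\le|\Delta_{1/m}^kg(0)|\le m^{-k}\|g^{(k)}\|,\qquad1\le k\le m .
\end{equation}

(i) The upper bound is \eqref{basic}. For the lower bound take $k=\lceil(r+3)\log_2n\rceil$, $m=\lceil C_0kn\rceil$, $\gamma=m^{-r}/100$ and $N=5$. The function $f$ of Proposition \ref{p2} satisfies $af\in W^r$ for a constant $a=a(r)>0$. Suppose that $D_n(af)<ac_*m^{-2}$, and apply the proposition to $h/a$, where $h$ is an admissible network with error below this bound. Then \eqref{alt} and \eqref{bern} give $2^k\gamma\le4n^2/a$, which is false for large $n$.

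(ii) Argue in the same way with $k=m=n$ and Bernstein's inequality $\|h^{(k)}\|\le n^k\|h\|$. An error below $ac_*n^{-2}$ would give $2^nn^{-r}\le C$. The upper bound is attained by convolution with the probability density proportional to $x^{-4}\sin^4(nx/4)$.

(iii) To each large $n$ associate $k=\lceil\ln^2n\rceil$, $m=\lceil C_0kn\rceil$ and $\gamma=2^{-k}n^4$. Then $\gamma m^s\to0$ for every $s$. So the functions of Proposition \ref{p2} are bounded in every H\"older norm, uniformly in $n$ and $N$. Let $C_*\ge1$ bound their uniform norms.

Start with $a_1=1$ and $N_0=5$. Given $a_i$ and $N_{i-1}$, choose a large $n_i$ with $\ln n_i\ge1/a_i$, and let $k_i,m_i,\gamma_i$ be the associated numbers. Let $f_i$ be the function of Proposition \ref{p2} with $N=N_{i-1}$, let $N_i\in N_{i-1}\mathbb N$ be a period of it, and put $a_{i+1}=a_i\gamma_i/(64C_*)$. Then $f=\sum_ia_if_i$ has bounded derivatives of all orders.

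The sum $\phi_i=\sum_{l<i}a_lf_l$ is $N_{i-1}$-periodic, and $\|\sum_{l>i}a_lf_l\|\le a_i\gamma_i/32$. Suppose that $h\in\mathcal N_{n_i}(\R)$ is admissible for $f$ and $\|h-f\|\le n_i^{-2}(\ln n_i)^{-6}$. For large $i$, Proposition \ref{p2} applies to $f_i$ and $(h-\phi_i)/a_i$. The periodic function $\phi_i$ cancels in $g$. Hence \eqref{alt} and \eqref{bern} give $n_i^4\le4n_i^2\ln n_i$, a contradiction.
\end{proof}

We turn to the modulus of continuity. Proposition \ref{p1} does not help here, because $\omega(f,\theta)$ takes all steps shorter than $\theta$ into account. We use instead a bounded number of steps, chosen arithmetically.

\begin{proposition}\label{p3}
Let $r>2$ and $k\ge3$. For a large integer $T$ put
\[
\sigma=T^{-3/(r-2)},\qquad\gamma=\sigma^r=\sigma^2T^{-3},\qquad U=[-1,T+1].
\]
There are $\varphi\in C^\infty(\R)$, a finite set $\Theta\subset[1,\infty)$ and numbers $H_\theta>0$ such that:
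\begin{itemize}
\item[(i)] $\|\varphi\|_{(r)}\le C$, $\varphi'$ is supported in $[-3,T+3]$, and $\Delta_\theta\varphi\le H_\theta$ on $\R$ for $\theta\in\Theta$;
\item[(ii)] if $h\in C^k(U)$ and $\Delta_\theta h(x)\le H_\theta$ whenever $\theta\in\Theta$ and $x,x+\theta\in U$, then
\[
\|h-\varphi\|_U+T\sigma^k\|h^{(k)}\|_U\ge cT\gamma .
\]
\end{itemize}
The constants depend only on $r$ and $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: a family of parabolas.} Let $d_1,\dots,d_k$ be the first $k$ primes and let $Q$ be their product. Put $e_0=1$ and $e_i=Q/d_i$ for $1\le i\le k$. For $z\in\Z$ let
\[
b_i(z)=\mathbf 1_{\{d_i\mid z\}}-1/d_i,\qquad b=b_1+\dots+b_k,
\]
and choose $d_i$-periodic sequences $S_i$ with $\Delta_1S_i=b_i$. Put $p_j=(j+1)\sigma$ for $0\le j\le k$. For integers $0\le z\le T$ define
\begin{gather*}
F_z(p)=\Big(2-\frac zT\Big)\frac{p^2}2+\frac1{T^2}\sum_{i=1}^k\frac{S_i(z)}i(p-p_0)(p_i-p),\\
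P_z(u)=\min_p\,[pu+F_z(p)],\qquad u_{z,j}=-F_z'(p_j).
\end{gather*}
The coefficients of the parabola $P_z$ differ by $O(T^{-2})$ from those of $-u^2/(2(2-z/T))$. The points $u_{z,0},\dots,u_{z,k}$ are $O(\sigma)$, and they form an arithmetic progression with spacing between $\sigma/2$ and $3\sigma$.

Let $\Theta$ consist of the numbers
\[
\theta=e_j+t,\qquad t=\frac{e_jp_j}T+\frac{\lambda\sigma}{T^2},
\]
where $\lambda\in\{0,1\}$ for $j=0$ and $\lambda=0$ for $1\le j\le k$. We call $j$ the type of $\theta$.

Let $0\le z\le T-e_j$. The parabola $P_{z+e_j}(u+t)-P_z(u)$ has second derivative at most $-c/T$. At its maximum point $u^*$ the two slopes have a common value $p^*$, and
\[
u^*=-F_z'(p^*),\qquad u^*+t=-F_{z+e_j}'(p^*).
\]
Thus $p^*$ maximizes the concave parabola $pt+F_{z+e_j}(p)-F_z(p)$, and the two maxima are equal. With $p=p_j+\sigma s/T$, the latter parabola becomes
\begin{align*}
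&a_\theta+\gamma\big[(b(z)+\lambda)s-\big(\tfrac12+O(T^{-1})\big)s^2\big]&&\text{if }j=0,\\
&a_\theta+\gamma\big[-\Delta_{e_j}S_j(z)\,s-\big(\tfrac{e_j}2+O(T^{-1})\big)s^2\big]&&\text{if }j\ge1,
\end{align*}
where $a_\theta=p_jt-e_jp_j^2/(2T)\ge\sigma^2/(2T)$. These expressions, including the error terms, are $Q$-periodic in $z$ for $j=0$. They are $d_j$-periodic for $j\ge1$, since $d_i\mid e_j$ for $i\ne j$.

The maximum is therefore $a_\theta+\gamma\mu_\theta(z)$, where $\mu_\theta$ is bounded and has the same period. It is attained at a bounded value of $s$, so
\begin{equation}\label{near}
|u^*-u_{z,j}|+|u^*+t-u_{z+e_j,j}|\le C\sigma/T .
\end{equation}

Put $\kappa_\theta=\lambda(b(0)-\frac12)$, and let $M_j(z)$ be the maximum of $\mu_\theta(z)-\kappa_\theta$ over the steps $\theta$ of type $j$. For type $0$ we have $\mu_\theta=\frac12(b+\lambda)^2+O(T^{-1})$. Since $b(0)-b(z)$ is the number of primes $d_i$ not dividing $z$, it follows that
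\begin{equation}\label{M0}
M_0(z)=\tfrac12b(z)^2+\mathbf 1_{\{Q\mid z\}}+O(T^{-1}).
\end{equation}
Let $\bar M_j$ be the mean of $M_j$ over its period. This period is coprime to $e_j$, so there is a bounded sequence $R_j$ with the same period such that
\[
\Delta_{e_j}R_j=\bar M_j-M_j .
\]
We set $H_\theta=a_\theta+\gamma(\kappa_\theta+\bar M_j)$, which is positive for large $T$.

\emph{Step 2: the function $\varphi$.} Let $\zeta$ be smooth, supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$. For $|u|\le\frac14$ and $0\le z\le T$ prescribe
\begin{equation}\label{core}
\varphi(z+u)=P_z(u)+\gamma\sum_{j=0}^kR_j(z)\,\zeta\Big(\frac{u-u_{z,j}}\sigma\Big).
\end{equation}
Let $\theta$ have type $j$, let $0\le z\le T-e_j$ and let $|u|\le\frac18$. If $|u-u^*|\le\sigma/16$, then by \eqref{near}
\[
\Delta_\theta\varphi(z+u)\le a_\theta+\gamma\big(\mu_\theta(z)+\bar M_j-M_j(z)\big)\le H_\theta .
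\]
Otherwise the parabola is at least $c\sigma^2/T=cT^2\gamma$ below its maximum, and again $\Delta_\theta\varphi(z+u)\le H_\theta$. Moreover,
\begin{equation}\label{tight}
\Delta_\theta\varphi(z+u^*)=H_\theta\quad\text{for a step $\theta$ which attains }M_j(z).
\end{equation}

To extend \eqref{core}, take a smooth $1$-periodic function $\psi$ which is positive off $\Z$ and equals $u^2/2$ on $[-\frac14,\frac14]$. Take also a smooth $\tau$ with $\tau(x+1)=\tau(x)+1$ and $\tau=0$ on $[-\frac14,\frac14]$. The function $-\psi(x)/(2-\tau(x)/T)$ agrees with \eqref{core} up to $O(T^{-2})$. Adding the discrepancies, multiplied by translates of a fixed cutoff, we obtain a smooth $\varphi_1$ on $U$ which satisfies \eqref{core}. Its H\"older norm of order $r$ is bounded, because $\gamma\sigma^{-r}=1$.

If $x$ is at distance at least $\frac18$ from $\Z$, then
\[
\Delta_\theta\varphi_1(x)\le-c/T+Ct+CT^{-2}<0,
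\]
since $t\le C\sigma/T$. Thus $\Delta_\theta\varphi_1(x)\le H_\theta$ whenever $[x,x+\theta]\subset[-\frac12,T+\frac12]$.

Finally put
\[
\varphi(x)=\chi_1(x)\varphi_1(x)-20\|\varphi_1\|_U\int_0^x\chi_2 .
\]
Here $\chi_1,\chi_2$ are smooth, with values in $[0,1]$ and with derivatives bounded independently of $T$. The function $\chi_1$ equals $1$ on $[-\frac12,T+\frac12]$ and is supported in $U$. The function $\chi_2$ equals $1$ on $[-2,-\frac25]\cup[T+\frac25,T+2]$, and it vanishes on $[-\frac14,T+\frac14]$ and outside $[-3,T+3]$. An interval $[x,x+\theta]$ not contained in $[-\frac12,T+\frac12]$ either misses $U$ or meets $\{\chi_2=1\}$ in a set of length at least $\frac1{10}$. In both cases $\Delta_\theta\varphi(x)\le0$. This proves (i).

\emph{Step 3: proof of (ii).} Put
\[
\Lambda=\|h-\varphi\|_U+T\sigma^k\|h^{(k)}\|_U+\gamma,\qquad g_z(u)=h(z+u)-P_z(u).
\]
For $|u|\le\frac14$ we have $|g_z|\le C\Lambda$ and $\sigma^k|g_z^{(k)}|\le\Lambda/T$. Landau's inequality on intervals of length $\sigma$ gives $\sigma|g_z'|\le C\Lambda$. Let
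\[
X_j(z)=(h-\varphi)(z+u_{z,j})=g_z(u_{z,j})-\gamma R_j(z).
\]
The function $h-\varphi$ does not increase along the pair of points in \eqref{tight}. By \eqref{near}, it follows that $\Delta_{e_j}X_j(z)\le C\Lambda/T$ for $0\le z\le T-e_j$. The sum of these differences telescopes to $O(\Lambda)$, and hence $\sum_z|\Delta_{e_j}X_j(z)|\le C\Lambda$. For the operator $\mathcal D=\Delta_{e_0}\Delta_{e_1}\cdots\Delta_{e_k}$ we obtain
\[
\sum_z|\mathcal DX_j(z)|\le C\Lambda,\qquad0\le j\le k,
\]
where $z$ runs from $0$ to $T-\sum_je_j$.

Since the points $u_{z,j}$ are equally spaced,
\[
\sum_{j=0}^k(-1)^j\binom kj\big(X_j(z)+\gamma R_j(z)\big)=O(\Lambda/T).
\]
We apply $\mathcal D$ to this relation. For $j\ge1$ we have $\mathcal DR_j=0$, because $R_j$ is $e_i$-periodic for $i\notin\{0,j\}$. Therefore
\[
\gamma\sum_z|\mathcal DR_0(z)|\le C\Lambda .
\]

On the other hand, $\mathcal DR_0=-\Delta_{e_1}\cdots\Delta_{e_k}M_0$. As $k\ge3$, this product of differences annihilates each $b_ib_l$, and hence $b^2$. No nonempty sum of distinct numbers among $e_1,\dots,e_k$ is divisible by $Q$. So \eqref{M0} gives $|\mathcal DR_0(z)|=1+O(T^{-1})$ whenever $Q\mid z$. Consequently $\Lambda\ge cT\gamma$, and (ii) follows for large $T$.
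\end{proof}

\begin{theorem}\label{t2}
Let $r>2$ and $\varepsilon>0$. For all large $n$,
\[
\sup_{f\in W^r}E_n(f;[0,1])\ge n^{-(r-1)-\frac3{r+1}-\varepsilon},\qquad
\sup_{f\in W^r}E_n(f;\R)\ge n^{-\frac{3r^2}{4r-2}-\varepsilon}.
\]
These inequalities also hold when the suprema are restricted to nondecreasing functions. In particular, neither supremum is $O(n^{-r})$.
\end{theorem}

\begin{proof}
Take $\varphi$ from Proposition \ref{p3} and put $a=\|\varphi'\|$. Let $0\le\chi\le1$ be a cutoff with uniformly bounded derivatives, equal to $1$ on $[-3,T+3]$ and supported in $[-4,T+4]$. The function $g(y)=\varphi(y)+a\int_0^y\chi$ is nondecreasing, $\|g\|\le CT$, and
\[
\omega(g,\theta)=\sup\Delta_\theta g\le a\theta+H_\theta,\qquad\theta\in\Theta .
\]
Let $\ell=1/(4T)$ if $I=[0,1]$, and $\ell=T^{-1/r}$ if $I=\R$. Define
\[
f(\tfrac13+\ell y)=c_1\ell^rg(y).
\]
Then $f\in W^r$ for a small constant $c_1$. In the first case $\frac13+\ell U\subset[\frac14,\frac34]$.

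Let $h\in\mathcal N_n(I)$ satisfy $\omega_I(h,\cdot)\le\omega_I(f,\cdot)$. Part (ii) of the proposition applies to $c_1^{-1}\ell^{-r}h(\frac13+\ell y)-ay$. With $s=\sigma\ell$ it gives
\[
\|h-f\|_I+Ts^k\|h^{(k)}\|\ge cTs^r .
\]
Fix a small $\eta>0$ and an integer $k\ge3$ with $\eta k>(1+\eta)r+2$, and choose $T$ so that $s\asymp n^{-1-\eta}$. By \eqref{bern}, the second term on the left is $o(Ts^r)$. Hence $E_n(f;I)\ge cTs^r$.

On $[0,1]$ we have $T\asymp s^{-(r-2)/(r+1)}$, so $Ts^r\asymp s^{r-1+3/(r+1)}$. On $\R$ we have $T=s^{-r(r-2)/(4r-2)}$, so $Ts^r=s^{3r^2/(4r-2)}$. Both exponents are less than $r$, and taking $\eta$ small completes the proof.
\end{proof}

\begin{remark}
By \eqref{basic} and Theorem \ref{t2}, the estimate $\sup_{f\in W^r}E_n(f;\R)=O(n^{-r})$ holds if and only if $r\le2$.
\end{remark}

\section{Iterated Operators and Nonlinear Corrections}

In this section we construct networks which preserve the modulus of continuity and converge quickly. We start from a classical combination of iterates; see \cite{Micchelli}. For $s\in\mathbb N$ put
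\[
\A_{n,s}f=f-(\Id-\A_n)^sf=\A_n\phi,\qquad\phi=\sum_{j=0}^{s-1}(\Id-\A_n)^jf .
\]
Since $1-\widehat\Psi(\xi)=O(\xi^2)$, the kernel of $\A_{1,s}$ has integral one and vanishing moments of orders $1,\dots,2s-1$. It also decays exponentially, so Taylor's formula gives
\begin{equation}\label{iter}
\|\A_{n,s}f-f\|\le Cn^{-t}|f|_t,\qquad0<t\le2s .
\end{equation}
Thus $\mathcal N_n(\R)$ attains the order $n^{-r}$ when no constraint is imposed. We shall use repeatedly the inequality $\omega_I(f,\theta)\ge\frac{\theta}{2\theta_0}\omega_I(f,\theta_0)$ for $0<\theta\le\theta_0$, which follows from subadditivity.

\begin{theorem}\label{t3}
Let $r>2$. For all large $n$,
\[
\sup_{f\in W^r}E_n(f;\R)\le Cn^{-\frac{r(r-1)}{2r-3}} .
\]
\end{theorem}

\begin{proof}
Let $L=\|f'\|$ and $L_0=n^{-(r-1)(r-3)/(2r-3)}$. If $L\le L_0$, take $h=\A_nf$. By the Landau--Kolmogorov inequality,
\[
\|h-f\|\le Cn^{-2}\|f''\|\le Cn^{-2}L_0^{(r-2)/(r-1)},
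\]
which is the stated bound.

Let $L>L_0$, and put $v=\A_{n,s}f=\A_n\phi$ with $2s\ge r$. Applying \eqref{iter} to $f$ and $f'$, we get
\[
\omega(v,\theta)\le\omega(f,\theta)+Cn^{1-r}\min(\theta,1/n).
\]
Also $v'(x)=n\int[\phi(x-t/n)-\phi(x)]\Psi'(t)\,dt$ and $n^{1-r}=o(L_0)$. Hence $L/2\le\|v'\|\le Cn\,\omega(f,1/n)$, and so $\omega(f,\theta)\ge cL\min(\theta,1/n)$. Therefore $h=v/(1+Cn^{1-r}/L)$ is admissible. Its error is at most $C(n^{-r}+n^{1-r}/L_0)$, which again gives the stated bound.
\end{proof}

On an interval we can do better than shrinking. We pass from a positive kernel to a kernel of high order by means of a limiter, an idea borrowed from high resolution difference schemes \cite{Harten}. The remaining violations are then removed by a small number of logistic steps.

\begin{proposition}\label{p4}
Let $r>2$ and $f\in W^r$. For every large $N$ there is $h_N\in C^\infty(\R)$ such that $\omega_{[0,1]}(h_N,\cdot)\le\omega_{[0,1]}(f,\cdot)$ and
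\[
\|h_N-f\|_{[0,1]}\le CN^{-(r-1)-\frac1{r-1}},\qquad\|h_N^{(k)}\|\le C_kN^k\quad(k\ge0).
\]
\end{proposition}

\begin{proof}
Put $g(x)=N^rf(x/N)$, so that $|g|_r\le1$. Write
\[
J=[0,N],\quad\omega(\theta)=\omega_J(g,\theta),\quad L=\|g'\|_J,\quad\ell=N^{1/(r-1)},\quad K=\ell^{r-2}=N/\ell .
\]
It is enough to find a smooth $h$ with
\begin{equation}\label{goal}
\omega_J(h,\cdot)\le\omega,\qquad\|h-g\|_J\le CK,\qquad\|h^{(k)}\|_{[-1,N+1]}\le C_kL\quad(k\ge1).
\end{equation}
Indeed, $L\le N^{r-1}$, so we can cut $h$ off outside $J$ and rescale.

Constants $K_1,K_2,K_3$ will be chosen below, in this order. If $L\le K_3K$, extend $g|_J$ continuously by constants and convolve with a smooth probability density of compact support. This gives \eqref{goal}. So assume $L>K_3K$. On intervals of bounded length, $g$ is within $O(1)$ of a polynomial of degree $\bar r$ in the norm of $C^{\bar r}$. By the equivalence of norms on polynomials, for large $K_3$ we have
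\begin{equation}\label{omega}
\omega(\theta)\ge cL\min(1,\theta),\qquad\|g^{(j)}\|_{[-2,N+2]}\le CL\quad(1\le j\le\bar r).
\end{equation}

\emph{Step 1: the limiter.} Choose $V\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\bar r$. Choose an even probability density $\varrho\in C_c^\infty(-2,2)$ which is positive on $[-1,1]$. Put
\[
v=V*g,\qquad w=\varrho*g-v,\qquad\mathbf v=(v'',\dots,v^{(\bar r)}).
\]
Taylor's formula gives $|v^{(j)}-g^{(j)}|\le C$ for $j\le\bar r$, and $|v^{(j)}|\le C_j$ for $j>\bar r$. Since $\varrho-V$ annihilates affine functions, it also gives
\begin{equation}\label{jet}
|w^{(j)}(x)|+|\mathbf v^{(j)}(x)|\le C_j(1+|\mathbf v(x)|),\qquad j\ge0 .
\end{equation}

Fix $\eta>0$ with $2\eta\sum_{j=2}^{\bar r}|V^{(j)}|\le\varrho$. Take smooth functions $\Phi$ and $\Sigma$ whose first derivatives lie in $[0,1]$, and such that
\begin{gather*}
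\Phi(s)=s\ \ (|s|\le\eta),\qquad\Phi'(s)=0\ \ (|s|\ge2\eta),\\
\Sigma(s)=1\ \ (s\le1),\qquad\Sigma(s)=s-1\ \ (s\ge3).
\end{gather*}
With $P=K_1K$, define
\[
\Upsilon(w,\mathbf v)=P\,\Phi\Big(\frac w{P\,\Sigma(|\mathbf v|/P)}\Big),\qquad h_1=v+\Upsilon(w,\mathbf v).
\]
Direct differentiation shows that
\begin{equation}\label{lim}
0\le\partial_w\Upsilon\le1,\qquad|\nabla_{\mathbf v}\Upsilon|\le2\eta\,\partial_w\Upsilon,
\end{equation}
and that $\partial_w\Upsilon=1$ on the convex set $\Omega=\{|w|\le\eta P,\ |\mathbf v|\le P\}$. Call $x$ \emph{flat} if $(w(x),\mathbf v(x))\in\Omega$. By \eqref{jet}, the argument of $\Phi$ has bounded derivatives of all orders in $x$. Hence $|(h_1-v)^{(j)}|\le C_jP$ for all $j\ge0$.

\emph{Step 2: the remaining violations.} For $x,y\in J$, in either order, put
\[
\theta=|x-y|,\qquad X=h_1(y)-h_1(x)-\omega(\theta).
\]
We always have $X\le CP\min(1,\theta)$. Now let $x,y\in[2,N-2]$. Then
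\[
W(t)=\omega(\theta)-g(y-t)+g(x-t)\ge0,\qquad|t|\le2 .
\]
Put $S=\int\varrho W$ and $Z=v(y)-v(x)-\omega(\theta)$. We have
\[
Z\le C\min(1,\theta),\qquad w(y)-w(x)=-S-Z,\qquad2\eta|\mathbf v(y)-\mathbf v(x)|\le S .
\]
Let $\alpha\in[0,1]$ be the mean of $\partial_w\Upsilon$ on the segment joining the values of $(w,\mathbf v)$ at $x$ and $y$. By \eqref{lim},
\[
X\le Z+\alpha(-S-Z)+\alpha S=(1-\alpha)Z .
\]

Suppose that $X>0$. Then $X\le C\min(1,\theta)$, one of the points $x,y$ is not flat, and $Z>0$. The last inequality gives $W(0)\le C'\theta$, where $C'$ bounds $|v'-g'|$. It follows that $|g''(\xi)|\le C'$ for some $\xi$ within distance $1$ of the segment between $x$ and $y$. Otherwise $W'$ would have constant sign and modulus greater than $C'\theta$ on $[-1,1]$, and $W(1)$ or $W(-1)$ would be negative.

Let $\Xi$ be a maximal $1$-separated set of points $\xi\in J$ which satisfy $|g''(\xi)|\le C'$ and lie within distance $2\ell$ of a point that is not flat. We claim that, for large $K_1$, no interval of length $\ell$ contains $\bar r-1$ points of $\Xi$.

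Suppose that one does, and let $p$ be the polynomial of degree at most $\bar r-2$ interpolating $g''$ at these points. Its divided differences are bounded. By Newton's formula, $p$ and its derivatives are $O(\ell^{\bar r-2})$ within distance $2\ell$ of the interval. By Rolle's theorem, each derivative of $g''-p$ of order at most $\bar r-2$ has a zero in the interval. As $|g|_r\le1$, these derivatives are $O(\ell^{r-2})$ in the same neighbourhood. Thus $|\mathbf v|+|w|\le CK$ there. For large $K_1$ the whole neighbourhood is flat, which is a contradiction.

Hence $\Xi$ has $O(N/\ell)=O(K)$ points. Let $\lambda$ be the measure with a unit mass at each point of $\Xi\cup(\ell\Z\cap J)$ and an additional mass $K$ at each of $0$ and $N$. Then $\lambda(J)\le CK$. Let $J_{x,y}$ be the set of points of $J$ within distance $2$ of the segment between $x$ and $y$. We have proved that
\begin{equation}\label{excess}
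X\le C\min(1,\theta)\,\lambda(J_{x,y})\qquad\text{for all }x,y\in J,
\end{equation}
with $C$ depending on $K_1$. Here the masses at $0$ and $N$ cover the pairs with a point outside $[2,N-2]$, the grid covers the other pairs with $\theta\ge\ell$, and $\Xi$ covers the rest.

\emph{Step 3: the logistic correction.} Define $h=\Pi\circ h_1$, where
\[
\Pi(t)=t-K_2\int\nu\Big(\frac{t-h_1(\xi)}L\Big)d\lambda(\xi).
\]
If $K_3$ is large compared with $K_2$, then $0\le\Pi'\le1$. So $h(y)-h(x)\le\omega(\theta)$ for every pair with $X\le0$.

Let $X>0$ and $\xi\in J_{x,y}$. For large $K_3$,
\[
h_1(\xi)-h_1(x)\le\omega(\theta)+2L+CP\le h_1(y)-h_1(x)+3L,
\]
and the same bound holds for $h_1(y)-h_1(\xi)$. Thus the interval
\[
\Big[\frac{h_1(x)-h_1(\xi)}L,\ \frac{h_1(y)-h_1(\xi)}L\Big]
\]
meets $[-3,3]$. By \eqref{omega} its length is at least $c\min(1,\theta)$, so $\nu$ increases on it by at least $c'\min(1,\theta)$. By \eqref{excess}, we get $h(y)-h(x)\le\omega(\theta)$ when $K_2$ is large.

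Finally, $\|h-g\|_J\le CK$. On $[-1,N+1]$ we have $|h_1^{(k)}|\le C_kL$ for $k\ge1$ by \eqref{omega} and Step 1, and the chain rule gives the same bound for $h$. This proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{t4}
Let $r>2$ and $\varepsilon>0$. For all large $n$,
\[
n^{-(r-1)-\frac3{r+1}-\varepsilon}\le\sup_{f\in W^r}E_n(f;[0,1])\le n^{-(r-1)-\frac1{r-1}+\varepsilon}.
\]
\end{theorem}

\begin{proof}
The lower bound is in Theorem \ref{t2}. For the upper bound we may assume that $f$ is not constant on $[0,1]$. Fix a small $\eta>0$, put $N=n^{1-2\eta}$ and $m=\lceil n^{1-\eta}\rceil$, and take $h_N$ from Proposition \ref{p4}. By \eqref{iter}, the function
\[
\A_{m,s}h_N(x)=\int_{-\infty}^\infty\phi(y)\,m\Psi(m(x-y))\,dy
\]
differs from $h_N$ by $O(N(N/m)^{2s})$ in $C^1$. Here $\|\phi^{(k)}\|\le C_{k,s}N^k$.

Replace the integral by its Riemann sum with step $100/n$. By the Euler--Maclaurin formula, the error in $C^1$ is $O(m(m/n)^{2s})$. Discarding the nodes with $|y|>2$ causes an exponentially small error in $C^1[0,1]$. Each remaining node contributes four neurons, whose parameters are $O(m)$. So, for a sufficiently large fixed $s$ and all large $n$, we obtain $g\in\mathcal N_n([0,1])$, without constant term, such that $\|g-h_N\|_{C^1[0,1]}\le n^{-r}$.

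Put $a=1+2n^{-r}/\omega_{[0,1]}(f,1)$. For $0<\theta\le1$,
\[
\omega_{[0,1]}(g,\theta)\le\omega_{[0,1]}(f,\theta)+n^{-r}\theta\le a\,\omega_{[0,1]}(f,\theta).
\]
Hence $h=f(0)+(g-f(0))/a$ is an admissible network, and
\[
\|h-f\|_{[0,1]}\le\|h_N-f\|_{[0,1]}+3n^{-r}.
\]
Taking $\eta$ small completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{t4} also holds for algebraic polynomials of degree $n$. For the lower bound, replace \eqref{bern} by Bernstein's inequality on $[\frac14,\frac34]$. For the upper bound, approximate $h_N'$ by Jackson's theorem and integrate. Thus, in contrast with monotonicity \cite{DeVore}, the modulus of continuity cannot be preserved by polynomials at the Jackson rate for any $r>2$.
\end{remark}

\begin{remark}
The lower bounds use the networks only through a derivative estimate of the form \eqref{bern}. In particular, Theorem \ref{t2} remains true for any number of neurons, provided that the inner weights are $O(n)$ and the sum of the moduli of the outer weights is bounded by a fixed power of $n$. Networks with unrestricted weights are not covered. The exact exponents for $E_n$ also remain open; for $r=3$ on $[0,1]$, the exponent lies between $5/2$ and $11/4$.
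\end{remark}

\begin{thebibliography}{99}
\bibitem{Acu} Acu, A.-M., Ra\c sa, I., Neural network operators, shape properties, iteration and associated Markov chains. arXiv:2611.36527, (2026).
\bibitem{Anastassiou} Anastassiou, G.A., Approximation by parametrized logistic activated convolution type operators. Rev. Real Acad. Cienc. Exactas F\'is. Nat. Ser. A Mat. 118, 138, (2024).
\bibitem{ACG} Anastassiou, G.A., Cottin, C., Gonska, H.H., Global smoothness of approximating functions. Analysis 11, 43--57, (1991).
\bibitem{AG} Anastassiou, G.A., Gal, S.G., Approximation Theory: Moduli of Continuity and Global Smoothness Preservation. Birkh\"auser, Boston, (2000).
\bibitem{AY} Arif, A., Yurdakadim, T., Approximation results on neural network operators of convolution type. arXiv preprint, (2025).
\bibitem{CE} Cardaliaguet, P., Euvrard, G., Approximation of a function and its derivative with a neural network. Neural Networks 5, 207--220, (1992).
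\bibitem{CS} Costarelli, D., Spigler, R., Approximation results for neural network operators activated by sigmoidal functions. Neural Networks 44, 101--106, (2013).
\bibitem{Cybenko} Cybenko, G., Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems 2, 303--314, (1989).
\bibitem{DeVore} DeVore, R.A., Monotone approximation by polynomials. SIAM J. Math. Anal. 8, 906--921, (1977).
\bibitem{Dress} Dress, A.W.M., Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. Adv. Math. 53, 321--402, (1984).
\bibitem{Harten} Harten, A., High resolution schemes for hyperbolic conservation laws. J. Comput. Phys. 49, 357--393, (1983).
\bibitem{HK} Hong, R., Kratsios, A., Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, (2024).
\bibitem{Konovalov} Konovalov, V.N., Estimates of Kolmogorov-type widths for classes of differentiable periodic functions. Mat. Zametki 35, 369--380, (1984).
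\bibitem{KLPS} Kopotun, K.A., Leviatan, D., Prymak, A., Shevchuk, I.A., Uniform and pointwise shape preserving approximation by algebraic polynomials. Surv. Approx. Theory 6, 24--74, (2011).
\bibitem{Korovkin} Korovkin, P.P., Linear Operators and Approximation Theory. Hindustan Publishing, Delhi, (1960).
\bibitem{Lindenstrauss} Lindenstrauss, J., On nonlinear projections in Banach spaces. Michigan Math. J. 11, 263--287, (1964).
\bibitem{Mhaskar} Mhaskar, H.N., Neural networks for optimal approximation of smooth and analytic functions. Neural Comput. 8, 164--177, (1996).
\bibitem{Micchelli} Micchelli, C.A., The saturation class and iterates of the Bernstein polynomials. J. Approx. Theory 8, 1--18, (1973).
\end{thebibliography}
\end{document}
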